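# Estimating context-free scores to additive error $\epsilon n$ from $n^{1/2+\eta}$ letters, with an application to learning kernels from similarity matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that learn a kernel from similarity matrices take those matrices as given. For sequences, each entry is the optimum of an alignment or folding program, and we ask how much of the input must be read to estimate it. Fix a context-free grammar with nonnegative rule costs over a finite alphabet, and allow insertions and deletions at unit cost. For all fixed $\epsilon,\eta>0$, we give a randomized algorithm that estimates the cost of the best parse of a string of length $n$ within $\epsilon n$. It reads $O(n^{1/2+\eta})$ letters, chosen non-adaptively, and runs in time $O(n^{1+\eta})$. The exponent $1/2$ cannot be lowered in general. The theorem covers Needleman–Wunsch and Smith–Waterman scores, maximum base pairing in RNA, and edit distance to any fixed context-free language. For the last two, the best previous running time we know is near-quadratic. Consequently, kernel learning from several such similarities under Lipschitz losses can be solved approximately from one small sample of positions shared by all sequences.

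## 1 Introduction

Kernel machines need positive semidefinite matrices, but the standard similarity scores for biological sequences are indefinite. Kundu, Tankasali, Bhattacharyya and Ben-Tal [12] learn a kernel on $N$ examples from similarity matrices $S_1,\dots,S_m$ by solving

$$\min_{K\succeq0,\ \operatorname{tr}K=\tau}\ \ \omega(K)+\rho\sum_{i=1}^m L_i(K-S_i),\tag{1}$$

where $\omega(K)$ is the SVM dual value and the $L_i$ are convex losses. Their bounds count solver calls and treat the $S_i$ as free. For long sequences these matrices are expensive: the textbook algorithms take quadratic time per entry for alignment and cubic time for folding. Yet (1) tolerates small errors in the entries. How much of the sequences does one need to see?

We answer this for all context-free scores at once. Let $G$ be a context-free grammar over a finite alphabet $\Sigma$, with nonempty language and nonnegative rule costs. Put

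$$\Phi(z)=\min\{\operatorname{cost}(D)+\operatorname{indel}(z',z)\ :\ D\text{ is a derivation of a string }z'\},\tag{2}$$

where $\operatorname{indel}$ is the insertion–deletion distance. Running time counts elementary operations on real numbers.

**Theorem 1.1.** *Fix $G$ and $\epsilon,\eta>0$. There is a randomized algorithm that, for every $z\in\Sigma^n$, returns a number in $[\Phi(z),\Phi(z)+\epsilon n]$ with probability at least $0.9$. It reads $O(n^{1/2+\eta})$ positions, chosen independently of $z$, and takes time $O(n^{1+\eta})$.*

### 1.1 Background and Related work

Problem (2) goes back to Aho and Peterson [2]. Language edit distance and RNA folding can be solved exactly in subcubic time [6], but are conditionally as hard as matrix multiplication [1]. Saha [17] obtained additive error $\epsilon n$ in near-quadratic time.

For two strings, Mao and Rubinstein [13] gave approximation schemes for edit distance and longest common subsequence (LCS) in time $n^2/2^{\log^{\Omega(1)}n}$. A recent preprint [14] approximates unit-cost edit distance within a factor $1+\epsilon$ in time $n^{1+o(1)}$. For that score our time bound is therefore not new, but to our knowledge the query bound is. Sublinear algorithms such as [5] give large approximation factors, and the algorithm of [4] reads one string entirely.

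In property testing, some context-free languages need $\Omega(\sqrt n)$ queries [3], and Dyck languages have sublinear testers [15, 8]. These results use Hamming distance. If blocks may be moved at unit cost, constantly many queries suffice for every context-free language [7]. For ordinary edit distance we know of no earlier sublinear bound valid for all context-free languages.

Several ingredients are borrowed. That an alignment is nearly straight at most scales is the key observation of [13]. Recursive sampling at several precisions comes from [4] and from multilevel Monte Carlo [10]. As we recall it, [14] also refines alignment tables in passes driven by an online learner, and we claim no priority for that idea. Our learners are variants of Hedge [9] and of optimistic regularized leader [16].

**Contributions:** A parse tree has long paths, which resemble alignments, and bushy regions, which do not. The two can alternate at every scale. Our first algorithm, HFE, handles paths whose hanging subtrees have arbitrary sizes. The second, RSE, handles the whole tree. It rests on a structural fact: at a suitable sequence of scales, an optimal parse can be cut along a fixed grid with few exceptions per letter. A learner regularized towards that grid then has small regret, however many exceptional configurations are possible.

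Section 2 sets up the subproblems. Section 3 presents the algorithms and proves the theorem and the lower bound. Section 4 gives applications.

## 2 Problem formulation

We assume $n$ is large, since short strings can be read in full. Asymptotic notation may depend on $G,\epsilon,\eta$, but constants in exponents are absolute. The empty word is $\varnothing$.

**Normal form.** Remove unproductive nonterminals and binarize, so that rules have the forms $A\to A'A''$, $A\to\sigma$ and $A\to\varnothing$. Following [2], add:

- a nonterminal $E$ with rules $E\to\sigma$ of cost 1 for all $\sigma\in\Sigma$;
- rules $A\to EA$ and $A\to AE$ of cost 0 for all $A$;
- a rule $A\to\varnothing$ of cost $c+1$ for each rule $A\to\sigma$ of cost $c$.

Now $\Phi(z)$ is the cost of a cheapest derivation of $z$, and every nonterminal derives $\varnothing$. Finally, whenever $A\Rightarrow^*A'A''$ or $A\Rightarrow^*\sigma$, add this as a rule at its least cost. This *closure* changes no optimal cost. It lets us take an optimal parse of $z$ to be a full binary tree whose leaves are the $n$ letters.

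**Classes.** Nonterminals that derive each other form a *class*. Classes are ordered by derivability, and they can only descend along a downward path in a parse tree. Write $\alpha\to\beta\gamma$ if $A\Rightarrow^*A'A''$ for some, equivalently all, representatives.

Call $\alpha$ *branching* if $\alpha\to\alpha\alpha$. In that case $\alpha\to\beta\gamma$ for all $\beta,\gamma\preceq\alpha$. If $\alpha$ is not branching, the nodes of class $\alpha$ below a node of class $\alpha$ form a path.

**Spans and frames.** Intervals have the form $(a,b]\subseteq(0,n]$ and may be empty.

- A *span* $s=(\alpha;I)$ stands for a derivation $A\Rightarrow^*z_I$ with $A\in\alpha$.
- A *frame* $s=(\alpha,\beta;I,J)$, where $\beta\preceq\alpha$, stands for $A\Rightarrow^*z_IA'z_J$ with $A\in\alpha$, $A'\in\beta$. The intervals $I,J$ are its *arms*. One arm may be declared absent, and then contributes the empty word.

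Let $|s|$ be the number of letters. Let $\Phi(s)$ be the least cost of the derivation, maximized over the choice of representatives. A frame *wraps* a span or frame when the classes match and the intervals abut, so that the derivations compose.

For $s,s'$ with the same classes, let $d(s,s')$ be the total displacement of their endpoints. We allow $s'$ to lack an arm of $s$, which then contributes its length to $d$. The triangle inequality holds. There is a constant $\kappa$, at least the cost of every rule, with the following properties.

- **(F1)** $0\le\Phi(s)\le|s|+\kappa$ and $\Phi(s)\le\Phi(s')+d(s,s')$.
- **(F2)** $\Phi$ is subadditive under wrapping.
- **(F3)** If $\alpha\to\gamma\beta$, a frame with classes $(\alpha,\beta)$, left arm $I$ and no right letters has cost at most $\Phi(\gamma;I)+\kappa$. The mirror statement also holds. Hence joining two adjacent spans by a rule costs at most $\kappa$.
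- **(F4)** $\Phi(s)$ is at most $\kappa$ plus the cost of a derivation for any one choice of representatives.

Indeed, a letter can be added to or removed from a derivation at cost 1, and each feasible derivation of $\varnothing$, $A'$ or $A'A''$ can be carried out at bounded cost.

Call $V$ *admissible* if $\Phi(s)\le V(s)\le|s|+\kappa$ and $V(s)\le V(s')+d(s,s')$. If $Y\ge\Phi$ is defined on some spans or frames, then

$$\operatorname{env}Y(s)=\min\Big\{|s|+\kappa,\ \min_{s'}\big[Y(s')+d(s,s')\big]\Big\}$$

is admissible. Only those $s'$ with $d(s,s')\le|s|+\kappa$ affect it.

A *spine* is a derivation of a frame by a sequence of *steps*. Each step applies a binary rule, continues with one child, and expands the other into a nonempty *hanging subtree*. The cost of a spine includes its hanging subtrees. We identify spines with their frames and tree nodes with their spans.

## 3 Score Estimation using Online Learning

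Both algorithms improve upper bounds on $\Phi$ in rounds. A value may depend on all nearby values of earlier rounds, which is expensive. It depends on smaller subproblems of its own round only through averages, which can be sampled. The task is to use far fewer rounds than there are scales.

### 3.1 Hedged frame estimation (HFE) algorithm

Set

$$B=\lceil(\ln n)^{1/13}\rceil,\qquad T=\lceil B^{12.5}\rceil,\qquad\delta=B^{-5}.$$

Let $w_0\ge B^{15}$ be a power of $B$, and put $w_h=w_0B^h$ and $\Delta_h=w_h/B^{15}$. HFE uses only levels with $w_h\le n$, so $h\le B^{13}$. It is given admissible functions $O_1,O_2,\dots$ on spans, called *oracles*.

A *grid frame* of level $h\ge1$ has size at most $2w_h$ and endpoints divisible by $\Delta_h$. A *chain* for a grid frame $s$ cuts it into at most $2B$ grid frames, each wrapping the next and having the same arms present as $s$. Each part is declared to be one of the following:

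- a *child*, which must have size at most $2w_{h-1}$;
- a *branch*, which must be a frame as in (F3), given together with its span $(\gamma;I)$.

There are $B^{O(B)}$ chains for $s$.

Suppose the two classes of $s$ agree, $|s|\ge w_h/2$, and every present arm has length at least $w_h/(2\sqrt B)$. A chain for such an $s$ is *straight* if it has exactly $B$ children, and each of their endpoints is within $5\delta w_h$ of the corresponding endpoint when the arms are cut into $B$ equal parts. Other frames have no straight chains.

---

**Algorithm 1** Hedged frame estimation (HFE)

Set $V_h^0(s)=|s|+\kappa$ for all $h$, and $V_0^t=\Phi$ for $t\ge1$. For $h\ge1$, a grid frame $s$ and a chain $\pi$ for it, write

$$f_t(\pi)=\sum_{\text{children }s'}V_{h-1}^t(s')+\sum_{\text{branches}}\big(O_h(\gamma;I)+\kappa\big),\qquad M_t=\min\{|s|+\kappa,\ \min_\pi f_t(\pi)\}.$$

**for** $t=1$ **to** $T$:

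- Put $g_t(\pi)=(M_{t-1}-f_t(\pi))_+$.
- On straight chains, let $p_t(\pi)\propto\exp\big(\lambda\sum_{r<t}g_r(\pi)\big)$, where $\lambda=B^{2.5}/w_h$.
- Put $Y^t(s)=\mathbb E_{\pi\sim p_t}\min\{M_{t-1},f_t(\pi)\}$. If there is no straight chain, put $Y^t(s)=M_{t-1}$.
- Having done this for all grid frames, put $V_h^t=\operatorname{env}Y^t$.

---

These tables are only defined here; Section 3.2 estimates them. By induction on $h$, each $V_h^t$ is admissible and nonincreasing in $t$. The induction uses (F2), (F3) and $M_t\le Y^t(s)\le M_{t-1}$.

**Lemma 3.1.** *The regret $\sum_{t=1}^T(Y^t(s)-f_t(\pi))$ is at most $3w_h$ for every chain $\pi$, and at most $w_h/B$ for every straight chain.*

*Proof.* The first bound follows from $Y^t-f_t(\pi)\le M_{t-1}-M_t$ and $M_0\le3w_h$.

In two straight chains, corresponding children have values differing by at most $40\delta w_h$. Each chain has at most $B$ branches, with values in $[0,10\delta w_h+2\kappa]$. Thus $g_t$ varies by at most $D=60B^{-4}w_h$ over straight chains. As $g_t\ge0$,

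$$\operatorname{Var}_{p_t}g_t\le\mathbb E_{p_t}(g_t-\min g_t)^2\le D\,\mathbb E_{p_t}g_t\le D(M_{t-1}-M_t).$$

Since $\lambda D\le1$, we have $\ln\mathbb E_{p_t}e^{\lambda g_t}\le\lambda\mathbb E_{p_t}g_t+\lambda^2\operatorname{Var}_{p_t}g_t$. By the definition of $p_t$, we also have $\exp(\lambda\sum_tg_t(\pi))\le B^{O(B)}\prod_t\mathbb E_{p_t}e^{\lambda g_t}$. Therefore

$$\sum_t\big(Y^t-f_t(\pi)\big)\le\sum_t\big(g_t(\pi)-\mathbb E_{p_t}g_t\big)\le\frac{O(B\ln B)}{\lambda}+3\lambda Dw_h\le\frac{w_h}B.\qquad\square$$

**Proposition 3.1.** *Let $P$ be a spine with $|P|\le w_h$. There is a set $\mathcal H(P)$ of its hanging subtrees, with levels $l(v)\in\{1,\dots,h\}$, all chosen independently of the oracles, with the following properties. Each member satisfies $|v|\le w_{l(v)}$, at most $w_h/w_{l-1}$ members have level $l$, and*

$$V_h^T(P)\le\operatorname{cost}(P)+\sum_{v\in\mathcal H(P)}\big(O_{l(v)}(v)-\operatorname{cost}(v)\big)+O(w_h/\sqrt B).\tag{3}$$

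*Proof.* We prove (3) for the larger quantity $\bar V_h=T^{-1}\sum_{t=1}^TV_h^t$.

Number the letters of $P$ in the order of its steps. Divide $(0,w_h]$ into *ranges* of length $w_l$ at each level $l\le h$. A range $Q$ is *live* if it contains all the numbers of some hanging subtree. The steps wholly contained in $Q$ then form a spine $P_Q$.

Let $Q$ be live, of level $l\ge1$. Then $P_Q$ consists of the spines of its live subranges and at most $B-1$ steps that cross a boundary between subranges. Put the subtrees of those steps in $\mathcal H(P)$ with level $l$. Rounding all endpoints down to multiples of $\Delta_l$ gives a chain $\pi_Q$ for the rounded frame. Admissibility yields

$$\bar V_l(P_Q)\le\sum_{\text{live subranges }Q'}\bar V_{l-1}(P_{Q'})+\sum_{\text{crossing }v}O_l(v)+O(B\Delta_l)+\frac{\operatorname{regret}(\pi_Q)}T.\tag{4}$$

At level 0 we use (F4). The rounding terms and the constants from (F4) total $O(w_h/B)$. It remains to bound the regrets.

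Let $\xi_Q$ be the fraction of numbers in $Q$ that belong to left letters. Call a live range of level $l\ge1$ *irregular* in any of three cases.

1. It extends past $|P|$, or the two classes of $P_Q$ differ. There are $O(1)$ such ranges per level, of total length $O(w_h)$.
2. It meets a hanging subtree $v$ with $|v|>\delta w_l$. Being live, it contains the first or last number of $v$. For each $v$ these ranges have total length at most $4|v|/\delta$.
3. Some subrange $Q'$ has $|\xi_{Q'}-\xi_Q|>\delta$. Along the ranges containing a uniformly random number, $\xi$ is a martingale in $[0,1]$. Hence $\sum_Q\sum_{Q'}|Q'|(\xi_{Q'}-\xi_Q)^2\le w_h$, and these ranges have total length at most $B\delta^{-2}w_h$.

So irregular ranges have total length $O(B^{11}w_h)$.

In a regular range, all $B$ subranges are live and $|P_Q|\ge(1-2\delta)w_l$. Each endpoint of a child of $\pi_Q$ is within $3\delta w_l+2\Delta_l$ of its position in the equal cut. One term $\delta w_l$ comes from the step crossing the subrange boundary, one from the variation of $\xi$, and one from the steps crossing the ends of $Q$. Thus $\pi_Q$ is straight if the frame has only one arm, or if $B^{-1/2}\le\xi_Q\le1-B^{-1/2}$.

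For a one-armed frame, Lemma 3.1 now bounds the total regret by $B^{12}w_h+O(B^{11}w_h)$. Dividing by $T$ proves (3).

For a two-armed frame, apply (4) from the top, but stop at any regular range where one side has fraction below $B^{-1/2}$. Drop that arm, delete its letters from the derivation, and merge the emptied steps into neighbouring steps using closure. This costs at most $2w_l/\sqrt B$ and leaves a one-armed spine. Apply the one-armed result to it at level $l$, and use the subtrees and levels which that result supplies. The stopped ranges are disjoint, so their errors total $O(w_h/\sqrt B)$. The remaining regrets are bounded as before. $\square$

### 3.2 Evaluating HFE from a sample

A *probe* is a random tree of requests that end in positions of $z$. Its distribution must not depend on $z$. Its *size* is its number of nodes.

**Proposition 3.2.** *Suppose each value $O_l(s)$ with $|s|\le2w_l$ is obtained from a probe of expected size at most $Z\sqrt{w_l}$, where $Z\ge\sqrt{w_0}$. For a frame with $|s|\le2w_h$, we can estimate $V_h^T(s)$ within $w_h/(2B)$, with failure probability at most $n^{-5}$, from a probe of expected size $Z\sqrt{w_h}\,n^{o(1)}$. Apart from the oracles, the time is at most the square of the size times $w_0^{O(1)}n^{o(1)}$.*

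*Proof.* Divide the line into *cells* of length $w_h$, and assign each arm to the cell containing its left endpoint. For every cell, round $t$ and accuracy $\zeta>0$, we construct a probe of *type* $(t,\zeta)$. Given an independent probe for each arm of a frame of size at most $2w_h$, we will estimate its value $V_h^t$ within $\zeta w_h$ with probability $0.9$.

Nothing is needed if $t=0$ or $\zeta\ge3$. For $h=0$, read the $O(w_0)$ nearby letters and parse exactly.

Let $h\ge1$. The envelope involves $B^{O(1)}$ grid frames, whose arms lie within $10w_h$ of the given cells. It suffices to estimate $Y^t$ for each of these frames with probability $0.9$, and to take medians over $O(\ln B)$ independent copies.

Put $a=\sqrt{\ln B}$ and $k=e^a$, and let $c>0$ be a small absolute constant. One copy requests $O_h$ on all nearby grid spans of size at most $2w_h$. For each of the $O(B)$ nearby cells of level $h-1$, it also requests $O(\ln B)$ independent probes of each of these types:

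- *old:* $(r,\zeta B^{-20})$ for every $r<t$;
- *coarse:* $(t,c\sqrt k\,\zeta)$;
- *fine:* $(t,c\zeta)$, but only if the cell is *selected*, which happens independently with probability $\varrho=k/\sqrt B$.

For the analysis, imagine fine probes drawn for unselected cells too. With probability $0.99$, the median estimates of all types are accurate for all $B^{O(1)}$ possible children. Condition on such estimates, leaving only the selections random.

The old estimates give every $f_r$, $M_r$ and $g_r$ with $r<t$ within $O(\zeta B^{-20}w_h)$. Since $\lambda T=O(B^{15}/w_h)$, they give $p_t$ within $O(\zeta B^{-5})$ in total variation.

For a straight chain, let $\widetilde V_i$ and $\widehat V_i$ be the coarse and fine estimates for child $i$. Estimate the sum over children by

$$\sum_{i=1}^B\big[\widetilde V_i+\chi_i(\widehat V_i-\widetilde V_i)\big],\qquad \chi_i=\prod_{\text{arms of child }i}\frac{\mathbf 1[\text{its cell is selected}]}{\varrho}.\tag{5}$$

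Since $\mathbb E\chi_i=1$, the bias is at most $c\zeta w_h$. By straightness, a cell serves $O(\sqrt B)$ children on either arm, and $O(1)$ children on the longer arm. Consequently

$$\sum_{i,i'}|\operatorname{Cov}(\chi_i,\chi_{i'})|=O(B\varrho^{-2}+B^{3/2}\varrho^{-1})=O(B^2/k).$$

Also $|\widehat V_i-\widetilde V_i|\le2c\sqrt k\,\zeta w_{h-1}$, so (5) has standard deviation $O(c\zeta w_h)$. Substitute these estimates into the formula for $Y^t$, whose integrand lies in $[0,3w_h]$. The expected error is $O(c\zeta w_h)$. For small $c$, Markov's inequality gives the required accuracy.

The expected size $q(h,t,\zeta)$ satisfies

$$\begin{aligned}q(h,t,\zeta)\le O(\ln^2B)\Big[&B\sum_{r<t}q(h-1,r,\zeta B^{-20})+B\,q(h-1,t,c\sqrt k\,\zeta)\\&+k\sqrt B\,q(h-1,t,c\zeta)\Big]+B^{O(1)}Z\sqrt{w_h}.\end{aligned}$$

For a large absolute constant $c'$, induction gives

$$q(h,t,\zeta)\le Z\sqrt{w_h}\;e^{c'ah}B^{30at}\zeta^{-a}.\tag{6}$$

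To check this, divide the recurrence by the right side of (6) and use $k^a=B$. The bracketed terms contribute at most $O(\ln^2B)e^{-c'a}(1+c^{-a}+kc^{-a})\le1/2$. The last term contributes $o(1)$, because $t\ge1$ and $\zeta<3$.

Take $t=T$ and $\zeta=1/(2B)$. As $h\le\ln n/\ln B$ and $T=O((\ln n)^{25/26})$, the last three factors in (6) are $n^{o(1)}$. A median of $O(\ln n)$ repetitions gives the failure bound. Finally, each pair of subprobes is asked about $B^{O(1)}$ frames. Storing the answers, we spend $B^{O(B)}+w_0^{O(1)}$ operations per pair. $\square$

### 3.3 Regularized span estimation (RSE) algorithm

Fix a small constant $\theta\in(0,1/2)$, and let $\nu$ be the number of classes. The algorithm has two integer parameters $H$ and $b$, with

$$H\in\{2^i\lceil(\nu+2)\theta^{-4}\rceil:0\le i<\lceil4\theta^{-5}\rceil\},\qquad g=\lceil(\log_Bn)/H\rceil,\qquad 2g<b\le3g.$$

We run it for all $O(\ln n)$ choices and return the smallest output. Put

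$$R=B^g,\qquad w_0=B^b,\qquad W_j=w_{jg}=w_0R^j,\qquad U=\lceil\theta H\rceil,\qquad\mu=\theta^{-2}.$$

Thus $H,U,\mu$ are bounded and $n^{1/H}\le R\le Bn^{1/H}$. Let $j^*$ be the least index with $W_{j^*}\ge n$. Then $1\le j^*\le H$.

A *$j$-tile* is a span on an interval $(iW_j,(i+1)W_j]$. For $j\ge1$, a *$j$-span* has size at most $2W_j$ and endpoints divisible by $W_{j-1}/R$. A *plan* for a $j$-span $s$ of class $\alpha$ builds $s$ on this grid using at most $R^2$ operations:

- take a $(j-1)$-tile of class $\alpha$;
- take any span $s'$ as a *blank*, at charge $|s'|+\kappa$;
- join two adjacent spans already built by a rule, at charge $\kappa$;
- wrap a span already built in a frame of size at most $2W_{j-1}$.

We define random tables $C_j^u$ for spans and $F_j^u$ for frames, for rounds $0\le u\le U$. Let $\ell_u(\pi)$ be the total charge of a plan when tiles are charged $C_{j-1}^u$ and frames are charged $F_{j-1}^{u-1}$. Extend $\ell_u$ linearly to distributions $p$ over plans.

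Index vectors by the $(j-1)$-tiles of class $\alpha$ inside $s$. Let $x(p)$ list their probabilities of use, and let $c^u$ list their values $C_{j-1}^u$.

---

**Algorithm 2** Regularized span estimation (RSE)

Set $C_0^u=\Phi$ on 0-tiles, and $C_j^0(s)=|s|+\kappa$ for $j\ge1$. The random choices for each entry are made once. Entries are computed only on request.

**Frame entry** $F_j^u(s)$, for $j<j^*$:

- Use HFE with the oracles $O_l=\operatorname{env}C^u_{\lceil l/g\rceil}$.
- Estimate $V_{jg}^T(s)$ by Proposition 3.2 and add $W_j/(2B)$.

**Span entry** $C_j^u(s)$, for $j,u\ge1$, writing $W=W_{j-1}$:

- Find $p_u$ minimizing, within $W/B$,
$$\Psi_u(p)=\mu W\|\mathbf 1-x(p)\|_2^2+\sum_{r=1}^u\ell_r(p)+\langle x(p),c^{u-1}-c^u\rangle.$$
- Sample $O(B^2\ln n)$ tiles uniformly to estimate $\langle x(p_u),c^u\rangle$, and hence $\ell_u(p_u)$, within $|s|/(2B)$. Add $|s|/(2B)$.
- Let $C_j^u(s)$ be the smaller of the result and $C_j^{u-1}(s)$.

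**Output** $\operatorname{env}C_{j^*}^U$ at the span $(0,n]$ with the class of the start symbol.

---

The vector $c^u$ cancels from $\Psi_u$, so $p_u$ uses only earlier rounds. A linear function can be minimized over plans by dynamic programming in time $R^{O(1)}$. The Frank–Wolfe method reaches error $2C_f/(i+2)$ after $i$ linear minimizations, where $C_f$ is the curvature constant [11, Theorem 1]. Here $C_f=O(\mu WR)$, so $p_u$ is found in time $R^{O(1)}$.

There are $O(n^4)$ entries. By Proposition 3.2 and Hoeffding's inequality, each estimate fails with probability at most $n^{-5}$, given that its inputs are accurate. With probability $1-o(1)$, all estimates are accurate for all parameter choices. Assume this from now on. By induction, all tables are at least $\Phi$, so every output is at least $\Phi(z)$.

**Proposition 3.3.** *RSE uses a probe of expected size $n^{1/2+O(\theta)}$. Its time is at most the square of the size times $n^{O(\theta)}$.*

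*Proof.* The list of requested entries depends only on the random choices. We show that $C_j^u$ has expected size at most $\sqrt{W_j}R^{c(u+1)}$, for a large absolute constant $c$. This is clear if $j=0$ or $u=0$.

Otherwise the entry requests polylogarithmically many entries $C_{j-1}^u$. They contribute less than half the bound, since $\sqrt{W_{j-1}}=\sqrt{W_j/R}$. It also requests $R^{O(1)}$ span and frame entries of earlier rounds. Each oracle value used by these frames needs $R^{O(1)}$ span entries of earlier rounds, so Proposition 3.2 applies with $Z=R^{cu+O(1)}$. These requests contribute $\sqrt{W_j}R^{cu+O(1)}$, which completes the induction.

The output therefore has expected size $\sqrt n\,R^{O(U+1)}=n^{1/2+O(\theta)}$. The time bound follows from Proposition 3.2 and $w_0\le R^3$. $\square$

**Lemma 3.2.** *For every plan $\pi$ for $s$,*

$$\sum_{u=1}^UC_j^u(s)\le\sum_{u=1}^U\ell_u(\pi)+\mu W\|\mathbf 1-x(\pi)\|_2^2+\frac{|s|}{\mu}+o(|s|+W).$$

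*Proof.* Comparing $p_u$ with the midpoint of $p$ and $p_u$ gives

$$\Psi_u(p)\ge\Psi_u(p_u)-\frac{2W}B+\frac{\mu W}2\|x(p)-x(p_u)\|_2^2.$$

Let $\Gamma_u(p)=\mu W\|\mathbf 1-x(p)\|_2^2+\sum_{r\le u}\ell_r(p)$. Completing the square,

$$\min\Gamma_u\ge\Gamma_u(p_u)-\frac{2W}B-\frac{\|c^u-c^{u-1}\|_2^2}{2\mu W}.$$

Also $\Gamma_u(p_u)\ge\min\Gamma_{u-1}+\ell_u(p_u)$ and $\Gamma_0\ge0$. The vector $c^u$ has at most $|s|/W$ coordinates, each nonincreasing in $u$ within $[0,W+\kappa]$. Hence $\sum_u\|c^u-c^{u-1}\|_2^2\le2|s|W$. Sum over $u$, and use $\min\Gamma_U\le\Gamma_U(\pi)$ and $C_j^u(s)\le\ell_u(p_u)+|s|/B$. $\square$

### 3.4 Accuracy of RSE

Fix an optimal parse tree $\mathcal T$ of $z$. Call an edge *steep* if the parent is more than $R^\theta/B$ times as large as the child.

**Lemma 3.3.** *Some choice of $H$ and $b$ has both of the following properties.*

*(a) On average over letters, the path to the root has at most $\theta^4H$ steep edges.*

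*(b) There are at most $(\theta+o(1))n$ pairs $(v,j)$ with $v$ an internal node and $W_j/B<|v|\le W_jR^\theta$.*

*Proof.* Let $\psi(y)$ be the average number of edges on the path with size ratio at least $n^y$. The ratios on a path multiply to $n$, so $\psi$ is nonincreasing with integral 1. The intervals $(\theta/(4H),\theta/(2H)]$ are disjoint, so

$$\sum_H\frac{\theta}{4H}\,\psi\Big(\frac{\theta}{2H}\Big)\le1.$$

Some $H$ therefore has $\psi(\theta/(2H))\le\theta^4H$. This gives (a), since $R^\theta/B\ge n^{\theta/(2H)}$.

For a given $v$, the condition in (b) allows at most $\theta g+2$ values of $b+jg$. Averaging over the $g$ choices of $b$ gives (b). $\square$

Fix such a choice. We now extract from $\mathcal T$ the plans to use in Lemma 3.2.

For $j\ge1$, a *$j$-host* is a maximal node of $\mathcal T$ of size at most $W_{j-1}R^\theta$. The $j$-hosts partition the letters. A $j$-host is *large* if its size is at least $BW_{j-1}$.

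We define *targets* from the top down, starting with the root at index $j^*$. A target of index $j$ will be one of the following:

- a node of $\mathcal T$ of size at most $W_j$;
- a $j$-tile inside a large $(j+1)$-host, with the same class as that host, this class being branching.

The cost of a target is the total cost of the rules at nodes of $\mathcal T$ whose letters all lie inside it.

Each target $r$ has a parse tree. For a node, take its subtree. For a tile of class $\alpha$, take the maximal subtrees of $\mathcal T$ properly contained in its interval, called its *pieces*. Connect them by a path of new *comb nodes* of class $\alpha$, each of cost at most $\kappa$. Let $\operatorname{pc}(r)$ be the number of pieces, with $\operatorname{pc}(r)=0$ for a node target.

For a target $r$ of class $\alpha$ and index $j\ge1$, put $W=W_{j-1}$ and build a plan as follows.

1. If $\alpha$ is branching, *tile* every large $j$-host of class $\alpha$ contained in $r$. That is, build the host by joining the $(j-1)$-tiles inside it and at most two blanks.
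2. Form a *skeleton* from the root, the comb nodes and the nodes larger than $W$, omitting proper descendants of tiled hosts. Extend each leaf of the skeleton that is not a tiled host by a path down to a letter. Treat these letters as blanks.
3. The skeleton has $O(|r|/W+1)$ leaves. Its nodes with two skeleton children are joins. Those with one skeleton child are steps, whose hanging subtrees belong to $\mathcal T$ and have size at most $W$. Cut the paths of steps greedily into $O(|r|/W+1)$ spines of size at most $W$. We say that these spines have index $j-1$.
4. Round all endpoints down to multiples of $W/R$.

This plan has $O(|r|/W+1)\le R^2$ operations. Its tiles become targets of index $j-1$. For each of its spines $P$, apply Proposition 3.1 at level $(j-1)g$. Each $v\in\mathcal H(P)$ becomes a target of index $\lceil l(v)/g\rceil$.

These *successors* of $r$ are disjoint, lie inside $r$, and have smaller index. So targets of equal index are disjoint. A spine of index $i$ produces at most $2W_i/W_{j-1}$ targets of index $j\le i$. Since $j^*$ is bounded, downward induction shows that for $j\ge1$,

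$$\#\{\text{targets of index }j\}+\#\{\text{spines of index }j-1\}=O(n/W_{j-1}).\tag{7}$$

A *miss* is a pair $(x,j)$ such that the letter $x$ lies in a target of index $j\ge1$, but in no tile of its plan. The next lemma is the structural fact behind the algorithm.

**Lemma 3.4.** *There are at most $4\theta^4Hn$ misses, and $\sum_r\operatorname{pc}(r)\le(2\theta+o(1))n$.*

*Proof.* The parent in $\mathcal T$ of a piece of a $j$-tile has size at most $W_jR^\theta$. If its size is at most $W_j/B$, it crosses an end of the tile, so the piece lies within $W_j/B$ of that end. There are $O(n/B)$ such pieces. Lemma 3.3(b) counts the parents of the others, proving the second claim.

For a miss $(x,j)$, let $r$ be its target and $y$ the $j$-host of $x$. We first discard four kinds of misses, each $o(n)$ in number.

1. *The host $y$ is not contained in $r$.* If $r$ is a tile, or hangs from a comb node, then $y$ crosses a multiple of $W_j$. Otherwise the subtree of $y$ contains the parent of $r$, which lies on a spine of index at least $j$. The nodes of $\mathcal T$ on a spine form a downward path, so they enter at most one $j$-host. By (7) there are $O(n/W_j)$ such hosts, each of size at most $W_jR^{\theta-1}$.
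2. *The target has size below $W_{j-1}/B$.* By (7) this affects $O(n/B)$ letters.
3. *The host is large and $x$ is within $W_{j-1}$ of one of its ends.* This also affects $O(n/B)$ letters.
4. *The class of $y$ is not branching, and $y$ has an ancestor of that class of size at least $W_j$.* For each class there are at most $n/W_j$ maximal such ancestors. Each contains at most one $j$-host of that class.

Now fix $x$ and consider its remaining misses.

Those with large hosts have hosts of distinct classes. Suppose instead that misses at $j<j'$ have large hosts $y,y'$ of one class $\gamma$. Since $|y'|\ge BW_j$, case 4 shows that $\gamma$ is branching. If the target at index $j$ is a node, it lies between $y$ and $y'$. If it is a tile, it has the class of the $(j+1)$-host of $x$, which also lies between them. Either way its class is $\gamma$, so $y$ is tiled. By case 3, $x$ lies in a tile, a contradiction. There are thus at most $\nu$ such misses.

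A host that is not large is either the root or the lower end of a steep edge. One node $y$ accounts for at most two misses of this kind. Suppose it did so at $j<j'<j''$. Then $y$ is also the $(j'+1)$-host of $x$, so it contains the target at index $j'$. By case 2, $|y|\ge W_{j'-1}/B$. This contradicts $|y|<BW_{j-1}$, since $R>B^2$.

By Lemma 3.3(a), the total is at most $(\nu+2+2\theta^4H+o(1))n\le4\theta^4Hn$. $\square$

*Proof of Theorem 1.1.* For a target $r$ of index $j$, define its excess

$$X_r=\sum_{u=1}^U\big(C_j^u(r)-\operatorname{cost}(r)\big),$$

with $\operatorname{env}C_j^u$ in place of $C_j^u$ when $r$ is a node target. For a 0-tile, (F4) gives $X_r\le U\kappa(\operatorname{pc}(r)+1)$.

Let $j\ge1$, and let $\operatorname{miss}(r)$ count the misses in $r$ at that index. Apply Lemma 3.2 to the plan of $r$. Blanks, joins and rounding contribute $o(|r|+W)$. The regularizer contributes at most $\mu\operatorname{miss}(r)+o(W)$.

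Frames are charged with a delay of one round. For a spine $P$ with rounded frame $P'$, we have $F_{j-1}^0(P')\le|P|+o(W)$ and $F_{j-1}^U(P')\ge0$. Proposition 3.1 therefore gives

$$\sum_{u=1}^UF_{j-1}^{u-1}(P')\le|P|+U\operatorname{cost}(P)+\sum_{v\in\mathcal H(P)}X_v+o(W).$$

All letters of these spines are misses. The spines and tiles together cost at most $\operatorname{cost}(r)+\kappa\operatorname{pc}(r)$. Hence

$$X_r\le\sum_{\text{successors }r'}X_{r'}+U\kappa\operatorname{pc}(r)+(\mu+1)\operatorname{miss}(r)+\frac{|r|}\mu+o(|r|+W).$$

Expand this inequality from the root. By (7), the small terms total $o(n)$. Lemma 3.4 and $\mu=\theta^{-2}$ give

$$X_{\rm root}\le2U\kappa\theta n+9\theta^2Hn+o(n).$$

The tables are nonincreasing in $u$, and $U\ge\theta H$. So the output is at most

$$\Phi(z)+X_{\rm root}/U\le\Phi(z)+\big((2\kappa+9)\theta+o(1)\big)n.$$

Choose $\theta$ small in terms of $\kappa,\epsilon,\eta$. Abort if the total probe size exceeds 100 times the bound on its expectation. Proposition 3.3 and Markov's inequality finish the proof. $\square$

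### 3.5 Discussion

The query exponent is optimal already for LCS, which Section 4.1 expresses in the form (2). The argument is the birthday bound of [5].

**Proposition 3.4.** *Estimating the LCS of two binary strings of length $n$ within $n/100$, with probability $0.9$, requires $\Omega(\sqrt n)$ queries, even adaptively.*

*Proof.* Take $x$ uniformly at random and $r$ uniform in $\{1,\dots,\lfloor n/100\rfloor\}$. Let $y$ be either an independent uniform string or the cyclic shift of $x$ by $r$. In the second case the LCS is at least $0.99n$. In the first it is below $k=\lceil0.95n\rceil$, except with probability at most $\binom nk^22^{-k}=o(1)$.

The two experiments can be coupled to give identical answers until a position of $x$ and a position of $y$ at offset $r$ have both been read. In the first experiment $r$ is independent of the queries. With $q$ queries, this event has probability $O(q^2/n)$. $\square$

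## 4 Applications

### 4.1 Scores covered

**Language edit distance.** Take a binarized grammar with zero costs. For each rule $A\to\sigma$, add $A\to\sigma'$ at cost 1 for all $\sigma'\ne\sigma$. Then $\Phi$ is the Levenshtein distance to the language. So for every fixed context-free language and fixed $0\le\epsilon_1<\epsilon_2$, distance at most $\epsilon_1n$ can be distinguished from distance at least $\epsilon_2n$ with $O(n^{1/2+\eta})$ non-adaptive queries.

**RNA folding.** Use the zero-cost rules $A\to AA$, $A\to\varnothing$ and $A\to\sigma A\sigma'$ for complementary $\sigma,\sigma'$. The least number of unpaired bases vanishes on this language and changes by at most one per insertion or deletion. Deleting the unpaired bases reaches the language. So this number equals $\Phi$, and the maximum number of non-crossing base pairs is $(n-\Phi)/2$.

**Alignment.** Let $\bar y$ be the reversal of $y$, written in a disjoint copy of $\Sigma$. Call a similarity *grammatical* if

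$$\operatorname{sim}(x,y)=c_1(|x|+|y|)-c_2\,\Phi(x\bar y)$$

for a fixed grammar and constants $c_1$ and $c_2>0$.

Needleman–Wunsch and Smith–Waterman scores are grammatical for any fixed finite substitution scores and affine gap penalties. LCS is a special case. A rule $A\to\sigma A'\bar\sigma'$ represents a match, and one-sided rules represent gaps or skipped ends. The nonterminal records the phase of the alignment. Give each rule the cost $(c_1\cdot\text{letters emitted}-\text{score})/c_2$, which is nonnegative for large $c_1$. One insertion or deletion changes the optimal score by a bounded amount, so for large $c_2$ the edits in (2) never help.

The folding score of a concatenation $xy$ is not symmetric in form, but is covered directly by Theorem 1.1. Heuristic scores such as BLAST are not covered.

### 4.2 Combining multiple sequence similarity matrices

**Corollary 4.1.** *Fix $m$ symmetric grammatical similarities and $\epsilon,\eta>0$. For $N\ge2$ sequences $x_1,\dots,x_N$ of length $n$, let $S_i(a,b)=\operatorname{sim}_i(x_a,x_b)/n$. Suppose $L_i$ is $\Lambda_i$-Lipschitz in the entrywise maximum norm.*

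*By reading the same $O(n^{1/2+\eta}\log N)$ positions of each sequence, we can compute matrices $\widehat S_i$ in time $O(N^2n^{1+\eta}\log N)$ such that the following holds with probability $0.9$. For all labels, every $\epsilon'$-optimal solution of (1) with the $\widehat S_i$ is $(\epsilon'+2\rho\epsilon\sum_i\Lambda_i)$-optimal with the $S_i$.*

*Proof.* The queries in Theorem 1.1 do not depend on the string, so all pairs can share the same random choices. Medians of $O(\log(mN))$ runs give every entry within $\epsilon$. The two objectives then differ by at most $\rho\epsilon\sum_i\Lambda_i$ at every $K$. $\square$

## 5 Conclusion

Every fixed context-free score of the form (2) can be estimated within $\epsilon n$ from $O(n^{1/2+\eta})$ letters in time $O(n^{1+\eta})$, and the query exponent is optimal. At this accuracy, arbitrary nested structure has the same query exponent as the comparison of two strings. The guarantee is additive and asymptotic. Its constants are very large, and we make no claim of practical speed. We leave open multiplicative approximation and scores beyond context-free grammars, such as simultaneous alignment and folding.
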